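# TanGens: Unbiased Dense Layers with General Activations and Optimal Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized replacements for fully-connected feedforward layers (FFLs) save memory and inference time, but the activation function makes it hard to keep them unbiased. The EUGen layers of Kim et al. are unbiased for polynomial activations, and their authors ask for an efficient unbiased algorithm in the general case. We give one, called TanGen. It is unbiased for **every** activation. With $d$ inputs and $l$ neurons, it stores $O(m)$ numbers per neuron and runs in time $O(d\log\log d+ml)$, both in expectation. For Lipschitz activations, $O(m)$ bits per neuron suffice. Writing $J=\log_2(d/m)$, the variance is $O(1/m)$ for smooth activations, $O(J\log J/m)$ for ReLU and all convex Lipschitz activations, and $O(J^2/m)$ for arbitrary Lipschitz activations. We prove that **all three rates are optimal** among unbiased schemes using $m$ bits per neuron, whatever their running time. We also show that the inner-product form of random feature layers has to be given up: for ReLU it forces infinite worst-case variance as soon as $d\ge4$.

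## 1 Introduction

Much of the cost of a large neural network lies in its feedforward layers $\mathbf x\mapsto f(\mathbf{Wx})$, where $\mathbf W\in\mathbb R^{l\times d}$ and $f$ acts entrywise. A random projection shortens every row of $\mathbf W$ and preserves $\mathbf{Wx}$ in expectation. Applying a nonlinear $f$ to the result, however, creates a bias.

Kim et al. [1] remove this bias when $f$ is a polynomial of degree $k$. Their main result (Theorem 3.1 in [1]) gives an unbiased layer with inference time $O(mdk^2+ml)$, whose variance is exponential in $k$. Other continuous activations are handled by polynomial approximation, which brings the bias back. Efficient unbiased estimation beyond polynomials is left open in [1]. We solve this problem and determine the variance that it entails. Our contributions are the following.

- We construct TanGen layers, which are unbiased for all activations and have near-linear inference time (Theorem 3.1).
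- We bound their variance (Theorem 3.2). For ReLU, the usual multilevel analysis gives $J^2/m$. Telescoping tangent lines that approach the pre-activation from one side improves this to $J\log J/m$.
- We prove matching lower bounds, including the factor $\log J$, for arbitrary encodings of the whole weight matrix (Theorem 3.3).
- We separate TanGens from all random feature layers with an inner-product readout (Proposition 3.4). Even for polynomial activations, the gap in variance can be exponential in the degree.

Appendix A contains all proofs.

## 2 Related Work

Unbiased random features for polynomial and power-series kernels go back to Kar and Karnick [2]. Their speed and variance were improved by TensorSketch [3], complex projections [4, 5] and recursive sketches, whose size is polynomial in the degree [6]. SNNK layers [7] use the Fourier transform of the activation. All these methods, like EUGens, output the inner product of a feature vector of the weights with a feature vector of the input. Proposition 3.4 therefore applies to each of them.

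Removing bias by randomizing a multilevel Monte Carlo sum [8] is due to McLeish [9] and Rhee and Glynn [10]. Blanchet and Glynn [11] apply it to smooth functions of a mean. The closest algorithm to ours is that of Wu and Polydorides [12], who estimate the mean of a Lipschitz function of a random inner product. Their estimator is biased and has the usual squared-logarithm overhead. Our debiasing step and parts (i) and (iii) of Theorem 3.2 adapt this line of work. We combine it with CountSketch [13], median amplification [14], and stochastic rounding with variable-length codes [15]. The new algorithmic ingredient is the one-sided tangent construction behind part (ii).

Hypercontractivity is an established tool for one-way communication lower bounds [16]. The rate $1/m$ for estimating an inner product or a correlation from $m$ bits is known [17, 18], and we include Theorem 3.3(i) only for completeness. Shifting a correlation by shared randomness is an idea used in [18]. To our knowledge, the logarithmic lower bounds in Theorem 3.3(ii) and (iii) are new. They are caused by unbiasedness alone, since a biased estimator attains mean squared error $O(1/m)$ for every Lipschitz $f$.

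## 3 Tangent Layers for General Activations (TanGens)

Rows $\mathbf w$ of $\mathbf W$ and inputs $\mathbf x$ lie in the Euclidean unit ball (see Remark I). We write $t=\mathbf w^\top\mathbf x$, assume $1\le m\le d/16$, and put
$$J=\log_2(d/m),\qquad j_0=\lfloor\log_4m\rfloor,\qquad N=\lceil\log_4d\rceil .$$
Then $N-j_0\le J$. The symbol $\lesssim$ hides absolute constants.

**Sketches.** Draw independent uniform $h(i)\in\{0,\dots,4^N-1\}$ and $\varepsilon_i\in\{\pm1\}$ for $i\le d$. For $j\le N$, define $\mathbf S_j:\mathbb R^d\to\mathbb R^{4^j}$ by
$$(\mathbf S_j\mathbf x)_b=\sum_{i:\ h(i)\equiv b\ (\mathrm{mod}\ 4^j)}\varepsilon_ix_i .$$
For an odd $K\ge5$, take independent copies $(\mathbf S^r_j)_j$, $r=0,\dots,K$, shared by all rows. Let $Q_\delta$ round each coordinate without bias to a neighbouring point of $\delta\mathbb Z$, using fresh independent randomness. Set
$$y^r_j=\big\langle Q_{2^{-j}}(\mathbf S^r_j\mathbf w),\ \mathbf S^r_j\mathbf x\big\rangle,\qquad y_j=y_j^0,\qquad u_j=\operatorname{median}(y_j^1,\dots,y_j^K)-8\cdot2^{-j}.$$
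At level $j_0$, the median uses only the first five copies. The shift places the *anchor* $u_j$ slightly to the left of $t$ with high probability.

**The layer.** Given a slope function $\gamma:\mathbb R\to\mathbb R$, let $T_u(y)=f(u)+\gamma(u)(y-u)$. Let $Y$ be an expensive unbiased estimate of $f(t)$. The simplest choice is $Y=f(t)$, computed from the original row. Define
$$D_j=T_{u_j}(y_j)-T_{u_{j-1}}(y_j)\quad(j_0<j\le N),\qquad D_{N+1}=Y-T_{u_N}(y_N).$$
Choose weights $q_j>0$ with $\sum_{j_0<j\le N}q_j\le1$ and $q_{N+1}=1$. The output for row $\mathbf w$ is
$$Z=T_{u_{j_0}}(y_{j_0})+\sum_{j=j_0+1}^{N+1}\frac{B_j}{p_j}D_j,\qquad p_j=\frac{q_j\,4^{j_0-j}}{K},\tag{1}$$
where the $B_j\sim\mathrm{Bernoulli}(p_j)$ are independent of each other and of everything else. These coins are tossed when $\mathbf W$ is compressed. A row keeps only the vectors needed for the first term and for the terms with $B_j=1$. Collecting the outputs of all rows gives $\mathrm{TanGen}(\mathbf W,\mathbf x)$.

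**Inference time complexity.** We count arithmetic operations and evaluations of $f$ and $\gamma$. Merging buckets turns $\mathbf S^r_j\mathbf x$ into $\mathbf S^r_{j-1}\mathbf x$, so all sketches of $\mathbf x$ take time $O(Kd)$. The first term of (1) needs $O(m)$ stored numbers and operations, and term $j$ needs $O(K4^j)$. Since $\sum_jp_jK4^j\le2m$, the expected storage is $O(m)$ numbers per row and the expected time is $O(Kd+ml)$.

> **Theorem 3.1 (TanGens are unbiased for all activations).** For arbitrary $f,\gamma:\mathbb R\to\mathbb R$ and $Y=f(t)$,
> $$\mathbb E[\mathrm{TanGen}(\mathbf W,\mathbf x)]=f(\mathbf{Wx}).$$
> If $f$ is Lipschitz, there is a second choice of $Y$ for which this identity and the time bound still hold, and each row is stored as a prefix-free string of $O(m)$ bits in expectation.

The variance depends on the regularity of $f$.

> **Theorem 3.2 (Variance of TanGens).** Let $f$ be $L$-Lipschitz. The following bounds hold for both choices of $Y$.
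>
> **(i)** Suppose $f'$ is $L_2$-Lipschitz. With $\gamma=f'$, $K=5$ and $q_j=2^{j_0-j}$,
> $$\operatorname{Var}Z\lesssim \frac{L^2}m+\frac{L_2^2}{m^2}.$$
> **(ii)** Suppose $f$ has a right derivative $f'_+$ of total variation $\Lambda<\infty$. With $\gamma=f'_+$, $q_j=1/J$, and $K$ the least odd integer that is at least $\max(5,\log_2J)$,
> $$\operatorname{Var}Z\lesssim (L^2+\Lambda^2)\frac{J\log J}{m}.$$
> **(iii)** With no further assumption on $f$, and with $\gamma=0$, $K=5$ and $q_j=1/J$,
> $$\operatorname{Var}Z\lesssim L^2\frac{J^2}{m}.$$

Part (i) covers GELU, SiLU, Softplus and tanh. Part (ii) covers ReLU, leaky ReLU and every convex Lipschitz function, for which $\Lambda\le2L$.

The idea behind (ii) is that $D_j$ sees only the curvature of $f$ between $u_{j-1}$ and $u_j$. Anchors scattered on both sides of $t$ would cross a kink at $t$ on many levels. The shifted anchors move towards $t$ from the left, so each kink typically affects only a bounded number of levels.

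To state the converse, we define an *$m$-bit scheme* to consist of:

- a random seed $\omega$ in a Polish space, independent of the data;
- a string $M=M(\mathbf W,\omega)$, prefix-free for each $\omega$, with $\mathbb E|M|\le ml$ for every $\mathbf W$;
- an output in $\mathbb R^l$ that is a measurable function of $(M,\omega,\mathbf x)$.

The seed is free of charge and includes all coins used. Let $V_f(d,l,m)$ be the infimum, over $m$-bit schemes that are unbiased for $f(\mathbf{Wx})$, of the worst-case variance over $\mathbf W$, $\mathbf x$ and output coordinates.

> **Theorem 3.3 (The three rates are optimal).** In each case below there are $c,C>0$, depending only on the activation, such that the bound holds for all $l,m\ge1$ and $d\ge Cm$.
>
> **(i)** If $f$ is Lipschitz and not constant on $[-1,1]$, then $V_f\ge c/m$.
>
> **(ii)** If $f$ is Lipschitz and has unequal one-sided derivatives at some point of $(-1,1)$, then $V_f\ge cJ\log J/m$.
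>
> **(iii)** There is an explicit $1$-Lipschitz function $f_*$, independent of $d,l,m$, with $V_{f_*}\ge cJ^2/m$.

Run TanGen with a budget equal to a small constant multiple of $m$. For $C\le m\le d/C$ with $C$ large enough, the three theorems then give
$$V_{\rm GELU}=\Theta\Big(\frac1m\Big),\qquad V_{\rm ReLU}=\Theta\Big(\frac{\log\frac dm\,\log\log\frac dm}{m}\Big),\qquad V_{f_*}=\Theta\Big(\frac{\log^2\frac dm}{m}\Big).$$

**Remark I.** For general norms and a bias term $b$, store $\|\mathbf w\|_2$ and $b$, normalize both vectors, and use the activation $t\mapsto f(Rt+b)$ with $R=\|\mathbf w\|_2\|\mathbf x\|_2$. This is possible because, once $K$ and $(q_j)$ are fixed, the stored vectors do not depend on the activation. The constants $L,\Lambda,L_2$ become $RL,R\Lambda,R^2L_2$.

**Remark II.** The time bound can be made deterministic. Independently for each $j$, set $B_j=1$ on a uniformly random set of $\lceil p_jl\rceil$ rows, and replace $p_j$ by $\lceil p_jl\rceil/l\ge p_j$. Unbiasedness and the variance bounds are unaffected. The running time and the count of stored numbers are then always $O(Kd+ml)$.

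### 3.1 Comparison with Inner-Product Layers

TanGens apply a nonlinear function to a few short inner products. The next result shows that a single inner product cannot give the same guarantees.

> **Proposition 3.4 (Limits of inner-product readouts).** Let $\Psi,\Phi:\mathbb R^d\to\mathbb C^m$ be jointly measurable random maps. Suppose $Z=\Psi(\mathbf w)^\top\Phi(\mathbf x)$ is unbiased for $f(\mathbf w^\top\mathbf x)$ on unit vectors, and let $V$ be its worst-case variance.
>
> **(a)** If $f=\mathrm{ReLU}$ and $d\ge4$, then $V=\infty$ for every $m$.
>
> **(b)** If $f\in C^\infty[-1,1]$ has Taylor coefficients $a_i$ at $0$, then for fixed $m$,
> $$\liminf_{d\to\infty}V\ \ge\ \frac1m\Big(\sum_i|a_i|\Big)^2-f(0)^2 .$$

Together with Theorem 3.2, this gives the following comparison. Polynomials are continued linearly outside $[-1,1]$, and Markov's inequality bounds their derivatives.

| Activation on $[-1,1]$ | Any unbiased inner-product layer, $d\to\infty$ | TanGen |
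|---|---|---|
| Chebyshev polynomial of odd degree $k$ | $\ge(1+\sqrt2)^{2k-2}/m$ | $O(k^4/m+k^8/m^2)$ |
| $\mathrm{GELU}(Rt)$, $R\ge1$ | $\Omega(e^{R^2}/m)$ | $O(R^2/m+R^4/m^2)$ |
| $\tanh(Rt)$, $R>\pi/2$ | unbounded | $O(R^2/m+R^4/m^2)$ |
| ReLU | infinite for $d\ge4$ | $O(J\log J/m)$ |

## 4 Conclusion

Efficient unbiased estimation of feedforward layers is possible for every activation. For smooth activations, unbiasedness costs only a constant factor in variance. For ReLU it costs a factor $\Theta(J\log J)$, and for the hardest Lipschitz activations a factor $\Theta(J^2)$. One construction attains all three rates.

## Appendix A: Proofs of the Theoretical Results

### A.1 Proof of Theorem 3.1

We have
$$\langle\mathbf S_j\mathbf w,\mathbf S_j\mathbf x\rangle-t=\sum_{i\ne i'}\mathbf 1\{h(i)\equiv h(i')\ (\mathrm{mod}\ 4^j)\}\,\varepsilon_i\varepsilon_{i'}w_ix_{i'} .$$
This has mean zero and variance $4^{-j}\sum_{i\ne i'}(w_i^2x_{i'}^2+w_ix_iw_{i'}x_{i'})\le2\cdot4^{-j}$. Rounding adds a conditionally centred error of variance at most $4^{-j-1}\mathbb E\|\mathbf S_j\mathbf x\|_2^2\le4^{-j-1}$. Hence
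$$\mathbb Ey_j^r=t,\qquad\mathbb E(y_j^r-t)^2\le3\cdot4^{-j}.\tag{2}$$

All $y_j$ and $u_j$ take finitely many values, so the expectations below exist. The function $T_u$ is affine and $y_j$ is independent of all anchors. Thus $\mathbb ET_{u_i}(y_j)=\mathbb ET_{u_i}(t)$ for all $i,j$. The expectation of (1) therefore telescopes to $\mathbb EY=f(t)$.

Now let $f$ be $L$-Lipschitz. For $r\ge0$ put $\tau_r=\langle Q_{2^{-N-r}}(\mathbf w),\mathbf x\rangle$, so that $\mathbb E(\tau_r-t)^2\le4^{-N-r}$. Draw $r^*\ge1$ independently with $\mathbb P(r^*=r)=2^{-r}$, and let
$$Y=f(\tau_0)+2^{r^*}\big(f(\tau_{r^*})-f(\tau_{r^*-1})\big).$$
Then $\mathbb EY=\lim_r\mathbb Ef(\tau_r)=f(t)$, and
$$\mathbb E(Y-f(t))^2\lesssim L^24^{-N}\sum_{r\ge0}2^r4^{-r}\lesssim L^24^{-N}.\tag{3}$$
Evaluating $Y$ takes three inner products of length $d$.

It remains to count bits. Write each integer $z$ in a prefix-free code of length $O(\log(2+|z|))$. By Jensen's inequality, a vector in $\mathbb Z^n$ with expected squared norm $O(n4^r)$ takes $O(n(1+r))$ bits in expectation. So $2^jQ_{2^{-j}}(\mathbf S_j\mathbf w)$ takes $O(4^j)$ bits, and $2^{N+r}Q_{2^{-N-r}}(\mathbf w)$ takes $O(d(1+r))$ bits. Since $\mathbb Er^*=2$, the data for $Y$, including $r^*$, take $O(d)$ bits. Label each active level $j$ with $O(j)$ bits and append an end marker. The expected length is $O(m+\sum_jp_jK4^j)=O(m)$. ∎

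### A.2 Proof of Theorem 3.2

Let $\xi_j=2^j|u_j+8\cdot2^{-j}-t|$. If $\xi_j>\lambda$, then more than half of the estimates in the median differ from $t$ by more than $\lambda2^{-j}$. For $\lambda\ge7$, Chebyshev's inequality and (2) give
$$\mathbb P(\xi_j>\lambda)\le2^K(3/\lambda^2)^{K/2}\le2^{-K}(7/\lambda)^5,$$
with $5$ in place of $K$ when $j=j_0$. Integrating,
$$\mathbb E[\xi_j^4;\ \xi_j>7]\lesssim2^{-K}\quad(j>j_0),\qquad\mathbb E(u_j-t)^4\lesssim16^{-j}\quad(j\ge j_0).\tag{4}$$

In all three cases $|\gamma|\le L$, so
$$|T_u(y)-f(t)|\le L\big(2|u-t|+|y-t|\big).\tag{5}$$
By (2)–(5), $\mathbb ED_j^2\lesssim L^24^{-j}$ for $j_0<j\le N+1$. Put $\bar Z=T_{u_{j_0}}(y_{j_0})+\sum_jD_j$. Minkowski's inequality gives $\mathbb E(\bar Z-f(t))^2\lesssim L^2/m$.

Conditionally on everything except the coins, $Z-\bar Z=\sum_j(B_j/p_j-1)D_j$ is a sum of independent centred terms. Therefore
$$\operatorname{Var}Z\le\mathbb E(\bar Z-f(t))^2+\sum_{j=j_0+1}^{N+1}\frac{\mathbb ED_j^2}{p_j}\lesssim\frac Km\Big(L^2+\sum_{j=j_0+1}^N\frac{4^j\,\mathbb ED_j^2}{q_j}\Big).\tag{6}$$

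**Part (iii).** The last sum has at most $J$ terms, each $O(L^2J)$.

For the other parts, let $\nu$ be the Stieltjes measure of $f'_+$. Integration by parts gives $T_u(y)-T_{u'}(y)=\int_{(u',u]}(y-b)\,\nu(db)$ for $u'\le u$. Let $I_j$ be the closed interval between $u_{j-1}$ and $u_j$, and let $U_j=\max(|u_{j-1}-t|,|u_j-t|)$. Then
$$|D_j|\le|\nu|(I_j)\,\big(U_j+|y_j-t|\big).\tag{7}$$

**Part (i).** Here $|\nu|(I_j)\le2L_2U_j$. Since $U_j$ and $y_j$ are independent, (2), (4) and (7) give $\mathbb ED_j^2\lesssim L_2^216^{-j}$. The last sum in (6) is thus $O(L_2^2\sum_{j>j_0}2^{-j-j_0})=O(L_2^2/m)$.

**Part (ii).** Let $j_0+2\le j\le N$ and $\mathcal G_j=\{\max(\xi_{j-1},\xi_j)\le7\}$. On $\mathcal G_j$, the interval $I_j$ lies in the deterministic interval
$$I_j^*=[\,t-30\cdot2^{-j},\ t-2^{-j}\,].$$
Use (7) on $\mathcal G_j$. On its complement use (4), (5) and the independence of $y_j$ from the anchors. This yields
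$$4^j\,\mathbb ED_j^2\lesssim|\nu|(I_j^*)^2+L^22^{-K}.$$
A point belongs to at most five of the intervals $I_j^*$, so $\sum_j|\nu|(I_j^*)^2\le5\Lambda^2$. Moreover $J2^{-K}\le1$, and level $j_0+1$ contributes $O(L^2)$. Hence $\sum_j4^j\mathbb ED_j^2\lesssim L^2+\Lambda^2$. Substituting this into (6), with $q_j=1/J$ and $K\lesssim\log J$, completes the proof. ∎

### A.3 Proof of Theorem 3.3

Fix an unbiased $m$-bit scheme for an $L$-Lipschitz $f$, with worst-case variance $V<\infty$. Let $\Omega=\{\pm d^{-1/2}\}^d$. For nonempty $A\subseteq\Omega$, put $c_A=\ln(2^d/|A|)$.

**Lemma A.1 (Reduction to one neuron).** *There is a random pair $(A,\varphi)$, with $\emptyset\ne A\subseteq\Omega$ and $\varphi:\Omega\to\mathbb R$, such that $\mathbb Ec_A\le5m$ and the following holds. If, given this pair, $\mathbf w$ is drawn uniformly from $A$, then $\mathbf w$ is uniform on $\Omega$, and for each $\mathbf x\in\Omega$,*
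$$\mathbb E[\varphi(\mathbf x)\mid\mathbf w]=f(\mathbf w^\top\mathbf x),\qquad\operatorname{Var}(\varphi(\mathbf x)\mid\mathbf w)\le V.$$

*Proof.* We use the strong functional representation lemma [19, Theorem 1 and Eq. (1)]. It states that if $X,X'$ are Polish-valued with mutual information $\iota<\infty$ bits, then $X'$ can be realized as a function of $(X,\zeta)$, where $\zeta$ is independent of $X$ and
$$\mathrm H(X'\mid\zeta)\le\iota+\log_2(\iota+1)+4 .$$

Let the rows $\mathbf w_1,\dots,\mathbf w_l$ be independent and uniform on $\Omega$. By their independence and the prefix property,
$$\sum_v\mathrm I(\mathbf w_v;M,\omega)\le\mathrm I(\mathbf W;M\mid\omega)\le\mathbb E|M|\le ml .$$
Choose a row $\mathbf w=\mathbf w_v$ whose term is at most $m$, and apply the representation lemma to $X=\mathbf w$ and $X'=(M,\omega)$.

Given $\zeta$, the level sets of $\mathbf w\mapsto X'$ partition $\Omega$. Let $A$ be the one containing $\mathbf w$, and let $\varphi(\mathbf x)$ be output $v$ computed from $(X',\mathbf x)$. The pair $(\zeta,A)$ determines $\varphi$, and conditionally on it $\mathbf w$ is uniform on $A$. Also $\mathbb Ec_A=\mathrm H(X'\mid\zeta)\ln2\le6m\ln2\le5m$. The claims on mean and variance follow by averaging over the other rows. ∎

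Given $(A,\varphi)$ and $\rho\in[-1,1]$, draw $\mathbf w$ uniformly from $A$. Obtain $\mathbf x$ by flipping each sign of $\mathbf w$ independently with probability $(1-\rho)/2$. Define
$$g(\rho)=\mathbb E_\rho[\varphi(\mathbf x)\mid A,\varphi],\qquad a(\rho)=\mathbb E_\rho[\varphi(\mathbf x)^2\mid A,\varphi]^{1/2},\qquad F(\rho)=\mathbb Eg(\rho)=\mathbb E_\rho f(t).$$
The function $g$ is a polynomial of degree at most $d$, and $|g|\le a$ on $[-1,1]$. By interpolation its coefficients are integrable, so $F=\mathbb Eg$ holds coefficientwise.

Since $t$ has mean $\rho$ and variance at most $1/d$,
$$|F(\rho)-f(\rho)|\le L/\sqrt d.\tag{8}$$
Subtracting a constant from $f$ and from the outputs, we may assume $f(\rho_0)=0$ at any one chosen point $\rho_0$. Then
$$\mathbb Ea(\rho)^2\le V+L^2\big((\rho-\rho_0)^2+1/d\big).\tag{9}$$

**Lemma A.2 (Growth in the complex plane).** *For $\rho\in[0,\frac12]$ and $z\in\mathbb C$ with $|z|\le\frac14$,*
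$$|g(\rho+z)|\le a(\rho)\,e^{4c_A|z|^2}.$$

*Proof.* Let $\psi=e^{c_A}\mathbf 1_A$. In the Fourier–Walsh basis, $g(\sigma)=\sum_S\sigma^{|S|}\hat\psi(S)\hat\varphi(S)$. The hypercontractive inequality [20, Chapter 9] states that $\sum_Sr^{2|S|}\hat\psi(S)^2\le\|\psi\|_{1+r^2}^2$ for $0\le r\le1$. Here $\|\psi\|_{1+r^2}=e^{c_Ar^2/(1+r^2)}$ and $\|\varphi\|_2=a(0)$. By Cauchy–Schwarz,
$$|g(\sigma)|\le a(0)\,e^{c_A|\sigma|^2}\qquad(\sigma\in\mathbb C,\ |\sigma|\le1).\tag{10}$$

For real $\sigma\in[-1,1]$, correlation $\rho+(1-\rho)\sigma$ can be generated in two steps. First put each coordinate in a set $\mathcal C$ independently with probability $\rho$, and copy those coordinates from $\mathbf w$ to $\mathbf x$. Then use correlation $\sigma$ on the remaining coordinates.

Given $(\mathcal C,\mathbf w_{\mathcal C})$, the rest of $\mathbf w$ is uniform on a slice of $A$. Let $e^{-c'}$ be the density of this slice in its subcube, and let $\tilde g,\tilde a$ be the analogues of $g,a$ for the slice. Writing $\mathbb E'$ for the average over slices,
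$$g(\rho+(1-\rho)\sigma)=\mathbb E'\tilde g(\sigma),\qquad a(\rho)^2=\mathbb E'\tilde a(0)^2 .$$
The first identity is between polynomials, so it extends to complex $\sigma$.

Given $\mathcal C$, a nonempty slice is chosen with probability $2^{-|\mathcal C|}e^{c_A-c'}$. Hence $\mathbb E'e^{c'}\le e^{c_A}$. For $|\sigma|\le\frac12$, apply (10) to each slice, then Cauchy–Schwarz and Jensen's inequality:
$$|g(\rho+(1-\rho)\sigma)|\le a(\rho)\big(\mathbb E'e^{2|\sigma|^2c'}\big)^{1/2}\le a(\rho)\,e^{c_A|\sigma|^2}.$$
Now take $\sigma=z/(1-\rho)$. ∎

In parts (i) and (ii), we may move any $t_0\in(-1,1)$ to the origin. Indeed, let $\alpha=1-|t_0|$ and restrict the scheme to rows $(\sqrt\alpha\,\mathbf w',\sqrt{|t_0|})$ and inputs $(\sqrt\alpha\,\mathbf x',\operatorname{sgn}(t_0)\sqrt{|t_0|})$. This gives a scheme for $t\mapsto f(t_0+\alpha t)$ in dimension $d-1$. In both parts we take $\rho_0=0$ and write $n=c_A+16$, so that $\mathbb En\le21m$.

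**Part (i).** A nonconstant Lipschitz function has a nonzero derivative somewhere, so assume $f'(0)\ne0$. Lemma A.2 and Cauchy's estimate on $|z|=n^{-1/2}$ give $|g'(0)|\le e^4\sqrt n\,a(0)$. By (9),
$$F'(0)^2\lesssim m(V+L^2/d).$$
Differentiating the likelihood ratio $\prod_i(1+\rho dw_ix_i)$ gives $F'(0)=d\,\mathbb E_0[tf(t)]$. This tends to $f'(0)$ as $d\to\infty$, because $\mathbb E_0t^2=1/d$, $\mathbb E_0t^4\le3/d^2$, and $f(t)/t$ is bounded with limit $f'(0)$ at $0$. The claim follows for large $C$.

**Part (ii).** With the kink at $0$, there are $\delta>0$ and $0<s_0\le\frac14$ such that $|f(s)+f(-s)|\ge\delta s$ for $0<s\le s_0$. Let $\mathcal S$ be the set of integer powers of two in $[\,8L/(\delta\sqrt d),\ s_0/\sqrt m\,]$. For large $C$ we have $|\mathcal S|\ge J/4$.

Put $\Gamma(z)=g(z)+g(-z)-2g(0)$ and $V'=V+2L^2/m$. By (8) and (9), for $s\in\mathcal S$,
$$\mathbb E|\Gamma(s)|\ge\delta s/2,\qquad\mathbb Ea(0)^2\le V',\qquad\mathbb Ea(\pm s)^2\le V'.\tag{11}$$

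Fix $\kappa\ge1$, and suppose first that $ns^2\le\kappa$. On the circle of radius $\max(s,n^{-1/2})\le\frac14$, Lemma A.2 gives $|\Gamma|\le4e^{4\kappa}a(0)$. Since $\Gamma$ vanishes to second order at $0$, the maximum principle yields
$$|\Gamma(s)|\le4e^{4\kappa}\min(1,ns^2)\,a(0).$$
If $ns^2>\kappa$, we use $|\Gamma(s)|\le a(s)+a(-s)+2a(0)$ instead. Summing geometric series gives
$$\sum_{s\in\mathcal S}\min(1/s,ns)\le4\sqrt n,\qquad\sum_{s\in\mathcal S}s^{-2}\,\mathbf 1\{ns^2>\kappa\}\le\frac{2n}\kappa .$$
Divide the first inequality of (11) by $s$ and sum over $\mathcal S$. By Cauchy–Schwarz,
$$\frac{\delta|\mathcal S|}2\le16e^{4\kappa}\,\mathbb E[\sqrt n\,a(0)]+4\sqrt{V'}\sum_{s\in\mathcal S}\frac{\mathbb P(ns^2>\kappa)^{1/2}}s\lesssim\sqrt{mV'}\Big(e^{4\kappa}+\sqrt{|\mathcal S|/\kappa}\Big).$$
Choose $\kappa=1+\frac1{16}\ln|\mathcal S|$. Then $e^{4\kappa}=e^4|\mathcal S|^{1/4}\lesssim\sqrt{|\mathcal S|/\kappa}$, and so
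$$mV+2L^2\gtrsim\delta^2|\mathcal S|\kappa\gtrsim\delta^2J\log J .$$
For large $C$, the term $2L^2$ can be absorbed.

**Part (iii).** *The activation.* For $i\ge1$, let $\mathcal D_i$ be the dyadic intervals of length $2^{-i}$ in $[0,\frac12]$. We assign slopes $\theta_I\in(-1,1)$ recursively, starting with slope $0$ on $[0,\frac12]$. Put $\beta_I=1-|\theta_I|$, and let $\operatorname{sgn}0=1$. The left and right halves of $I$ receive the slopes
$$\theta_I+\operatorname{sgn}(\theta_I)\beta_I/3\qquad\text{and}\qquad\theta_I-\operatorname{sgn}(\theta_I)\beta_I/3 ,$$
respectively. These lie in $(-1,1)$ and average to $\theta_I$. So there is a $1$-Lipschitz $f_*$ whose chord over each $I$ has slope $\theta_I$. Extend it by constants outside $[0,\frac12]$.

For a function $\psi$, let $\Delta_I\psi$ be the sum of its values at the endpoints of $I$ minus twice its value at the midpoint. Then $2^i|\Delta_If_*|=\beta_I/3$ for $I\in\mathcal D_i$.

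Let $\mu$ be the atomless probability measure that gives the right half of every dyadic interval two thirds of that interval's mass. Passing to the left half multiplies $\beta$ by $2/3$. Passing to the right half either multiplies $\beta$ by $4/3$ or produces a value of at least $2/3$. Thus $e_i=\sum_{I\in\mathcal D_i}\mu(I)\beta_I^{-1/2}$ satisfies $e_1=1$ and
$$e_{i+1}\le\Big(\tfrac13\sqrt{\tfrac32}+\tfrac23\sqrt{\tfrac34}\Big)e_i+\tfrac23\sqrt{\tfrac32}\le0.99\,e_i+1 .$$
Hence $e_i\le100$, and Jensen's inequality gives
$$\sum_{I\in\mathcal D_i}\mu(I)\beta_I\ge10^{-4}\qquad\text{for all }i.\tag{12}$$

*A seminorm that is large on $F$.* Let $i_0$ be the least integer with $4^{i_0}\ge64m$, and $i_1$ the largest with $4^{i_1}\le d$. For $I_0\in\mathcal D_{i_0}$, let $\mu_0$ be $\mu$ conditioned on $I_0$, and define
$$\|\psi\|_*=\sum_{i=i_0}^{i_1}\ \sum_{I\in\mathcal D_i,\ I\subseteq I_0}\mu_0(I)\,2^i\,|\Delta_I\psi| .$$
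By (12) and averaging, for large $C$ we can fix $I_0$ with $\|f_*\|_*\gtrsim J$. By (8), $\|F-f_*\|_*\le\sum_{i\le i_1}2^i\cdot4/\sqrt d\le8$. So $\|F\|_*\gtrsim J$ for large $C$. Choose $\rho_0\in I_0$ in (9); subtracting a constant does not change $\|\cdot\|_*$. With $\|a\|^2=\int a^2\,d\mu_0$, we get $\mathbb E\|a\|^2\le V+2/m$.

*The seminorm of $g$.* Let $j$ be the least integer with $j\ge i_0$ and $4^j\ge c_A$. Then $\mathbb E4^j\lesssim m$. Apply Lemma A.2 on discs of radius $2^{1-j}\le\frac14$, followed by Cauchy's estimate. For every $I\in\mathcal D_i$ with $i\ge j$, this gives
$$\sup_I\big(|g|+4^{-j}|g''|\big)\lesssim\inf_Ia.\tag{13}$$

If $i\ge j$, then (13) gives $|\Delta_Ig|\lesssim4^{j-i}\inf_Ia$. Level $i$ therefore contributes $O(2^j\,2^{j-i}\|a\|)$ to $\|g\|_*$.

If $i<j$, each of the three points in $\Delta_Ig$ lies in a closed interval $I'\in\mathcal D_j$ with $I'\subseteq I$. Such an interval has $\mu_0(I')\ge3^{i-j}\mu_0(I)$. Applying (13) to it gives
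$$|\Delta_Ig|^2\lesssim\frac{3^{j-i}}{\mu_0(I)}\int_Ia^2\,d\mu_0 .$$
By Cauchy–Schwarz over $I$, level $i$ contributes $O\big(2^j(\sqrt3/2)^{j-i}\|a\|\big)$.

Both bounds decay geometrically in $|i-j|$, so $\|g\|_*\lesssim2^j\|a\|$. Consequently,
$$J\lesssim\|F\|_*\le\mathbb E\|g\|_*\lesssim\big(\mathbb E4^j\cdot\mathbb E\|a\|^2\big)^{1/2}\lesssim\sqrt{mV+2}.$$
For large $C$, this proves (iii). ∎

### A.4 Proof of Proposition 3.4

Suppose $V<\infty$, and let $\mu$ be a probability measure on the sphere. Let $\lambda_i$ and $\phi_i$ be the eigenvalues and orthonormal eigenfunctions of the kernel $f(\mathbf w^\top\mathbf x)$ on $L^2(\mu)$. The kernel $Z$ is almost surely Hilbert–Schmidt and has rank at most $m$. By unbiasedness, $\lambda_i=\mathbb E\langle\phi_i,Z\phi_i\rangle$. Hence
$$\sum_i|\lambda_i|\le\mathbb E\|Z\|_{\rm tr}\le\sqrt m\,\mathbb E\|Z\|_{\rm HS}\le\sqrt m\,\Big(V+\iint f(\mathbf w^\top\mathbf x)^2\,d\mu\,d\mu\Big)^{1/2}.\tag{14}$$

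**(a)** Let $\mu$ be uniform on a copy of $S^3$. The spectrum of ReLU on spheres is known [21]; we recall this case. By the Funk–Hecke formula, the harmonics of degree $n-1$ have multiplicity $n^2$ and eigenvalue
$$\frac2{\pi n}\int_0^{\pi/2}\cos\theta\,\sin\theta\,\sin n\theta\,d\theta .$$
For odd $n$, its absolute value is $2/(\pi n|n^2-4|)$. The left side of (14) therefore diverges, a contradiction.

**(b)** Let $\mu$ be uniform on $\Omega$. Take independent uniform signs $z_1,\dots,z_d$ and independent uniform $v_1,\dots,v_i\in[-1,1]$. The $\binom di$ characters of degree $i$ have eigenvalue
$$\mathbb E\Big[z_1\cdots z_i\,f\Big(\frac{z_1+\dots+z_d}d\Big)\Big]=d^{-i}\,\mathbb Ef^{(i)}\Big(\frac{v_1+\dots+v_i+z_{i+1}+\dots+z_d}d\Big).$$
As $d\to\infty$, their total contribution to the left side of (14) tends to $|a_i|$, and the double integral tends to $f(0)^2$. Keep finitely many degrees, let $d\to\infty$, and then let the number of degrees grow. ∎

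## Appendix B: Limitations

The results are theoretical. We have not optimized constants or run experiments. Unlike an EUGen layer, a TanGen layer cannot be merged with a subsequent linear layer, because its readout is nonlinear. Its corrections are rare and can be large, and we do not claim exponential tail bounds. The lower bounds concern storage in bits and do not bound running time.
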